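# The Exact Rate of Noisy Search with Comparative Feedback for Large $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant in the worst-case query complexity of search with comparative feedback, when many points are displayed and the user's sharpness exceeds the dimension. The user picks one of $k$ displayed points with probability proportional to its distance from the target raised to the power $-\theta$. Let $C_k=\log_2\sum_{j=1}^k (j-1)^{j-1}/j^j$. For all $\theta>0$ and $n>k\ge2$, there are $n$ points on the line that require $(\log_2(n/k)-\log_2\log_2 n-4)/C_k$ queries in expectation. Conversely, in any $D$-dimensional normed space, $(\log_2 n)/C_k+k^2+1$ queries suffice in expectation, provided that $D<\theta_0\le\theta\le k$ and $k$ is large enough in terms of $D$ and $\theta_0$. The upper bound holds for every target and does not require knowing $\theta$.

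## 1 Introduction

We study a retrieval system that looks for an item that a user has in mind. The system repeatedly displays $k$ items, and the user points to one that seems close to the target. The search ends when the target is displayed.

[Lim and Auer, 2011] showed that a large display can be of little use. If similarity decays polynomially with distance, some data sets on the line require $\Omega(\log n/\log\log k)$ queries in expectation. They asked whether this order is achievable on every one-dimensional data set, and whether the analysis extends to an unknown prior and unknown parameters. We ask in addition for the leading constant, which plays the role of channel capacity in this model.

### 1.1 The comparative feedback model

The data set $\mathcal X$ is a metric space of $n\ge k$ points containing the target $T$. A query places distinct data points $q_1,\dots,q_k$ in the *slots* $1,\dots,k$. If $T$ is not among them, the user returns a slot $R$, independently of earlier responses, with

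$$\Pr(R=r)=\frac{d(T,q_r)^{-\theta}}{\sum_{j=1}^k d(T,q_j)^{-\theta}} .$$

For $D\ge1$ we call $\mathcal X$ an *$(A,D)$-space* if, for all $0<r\le\rho$, every ball of radius $\rho$ can be partitioned into at most $A(\rho/r)^D$ sets of diameter at most $r$. By the usual volume argument, subsets of a $D$-dimensional normed space are $(5^D,D)$-spaces.

### 1.2 Overview of results

Fix a $D$-dimensional normed space, $\theta>D$, and a sufficiently large $k$. We show that the worst-case query complexity over its $n$-point subsets is

$$\frac{\log n}{C_k}+O(\log\log n),\qquad C_k=\log\Big(1+\frac14+\frac4{27}+\dots+\frac{(k-1)^{k-1}}{k^k}\Big),$$

with logarithms to base 2. In this regime the leading constant does not depend on the dimension, the norm or the sharpness, and it is unchanged if the prior and $\theta$ are unknown. Since $C_k=\log\log k+O(1)$, both questions above have positive answers there. The lower bound holds for all $k\ge2$ and $\theta>0$. We prove no upper bound for small $k$ or for $\theta\le D$.

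The closest earlier bounds that we know are those of [Lim and Auer, 2011]: a lower bound of $(\log n-\log 2k)/(2\log\log k+4)$, and an upper bound of $O((14D)^D\log n)$ for $k=2$ and $p$-norms. Our lower bound more than doubles their leading coefficient, and our upper bound shows that for $\theta>1$ and large $k$ it cannot be raised further.

Other work treats search under a doubling condition on the prior [Karbasi et al., 2012], pairwise queries in continuous space with the present noise model [Chumbalov et al., 2024], and noiseless pairwise search in Euclidean space, where $O(D\log n)$ queries suffice [Conroy et al., 2026]. Sharp constants are known for noisy binary search [Ben-Or and Hassidim, 2008; Gretta and Price, 2024], where the noise is not determined by the geometry of the data.

We build on several earlier ideas. Rapidly growing sequences were used as hard instances by Lim and Auer. The number $C_k$ and the distribution $\pi$ below come from the minimax coding of sources with ordered probabilities [Ryabko, 1979]. Our interval update is posterior matching [Horstein, 1963; Shayevitz and Feder, 2011], and the latter paper also analyzes it by time reversal. Stopping a likelihood score at a threshold follows [Burnashev, 1976]. The new part is the proof that an arbitrary data set can imitate the relevant channel with no loss of rate.

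## 2 Results

With $0^0=1$, put

$$w_j=\frac{(j-1)^{j-1}}{j^j},\qquad Z=\sum_{j=1}^k w_j,\qquad C=C_k=\log Z,\qquad \pi_j=\frac{w_j}{Z}\quad(j\le k).$$

Let $\psi_j(r)=\mathbf 1[r\le j]/(j\pi_r)$ for $1\le j\le k$, and $\psi_0=0$. With $\pi_{k+1}=0$, define points $0=u_1<\dots<u_{k+1}=1$ by $u_{j+1}-u_j=j(\pi_j-\pi_{j+1})$. Let $J(u)=j$ on $[u_j,u_{j+1})$, and

$$F_r(u)=\int_0^u\psi_{J(v)}(r)\,dv .$$

The function $F_r$ vanishes on $[0,u_r]$ and maps $[u_r,1]$ bijectively onto $[0,1]$. We write $H$ for entropy.

### 2.1 No algorithm beats the rate $C_k$

Suppose that the data points grow very rapidly. A target lying above exactly $j\ge1$ query points is almost equally far from these $j$ points, and much farther from the others. Its response is therefore almost uniform on the $j$ smallest query points. The channel that maps $j$ to a uniform element of $\{1,\dots,j\}$ has capacity $C_k$.

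**Theorem 1.** *For every $\theta>0$ and $n>k\ge2$ there are $n$ points in $\mathbb R$ on which every algorithm, for a uniformly random target, makes in expectation at least*

$$\frac{\log(n/k)-\log\log n-4}{C_k}$$

*queries.*

For $k=2$ the leading term is $(\log n)/\log(5/4)\approx3.106\log n$, however sharp the user is.

### 2.2 For large $k$ the rate $C_k$ is attained when sharpness exceeds dimension

Fix $\theta_0>D$, and put $\gamma=(1-D/\theta_0)/20$ and $\Gamma=k^3$.

Given a center $o\in\mathcal X$, write $|x|=d(x,o)$. The *shells* are $\{o\}$ and the nonempty sets $\{x:\Gamma^l\le|x|<\Gamma^{l+1}\}$, $l\in\mathbb Z$. Moving outward, group consecutive shells into *blocks* $B_1,B_2,\dots$, closing a block as soon as it has at least $k$ points. Leftover points join the last block. The shell that closed a block is its *main shell*. The other points of the block, fewer than $2k$, are its *strays*.

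The algorithm works in rounds. Let $a$ be the posterior of $T$ at the start of a round.

- If some point has $a(x)\ge k^{-2}$, make one query containing it and end the round.
- Otherwise query $k$ independent samples from $a$, replacing repetitions by arbitrary unused points. Let $b$ be the posterior given this query and its response. Draw $o$ from $b$, form the blocks, and run one *sweep*.

For the analysis, a round is completed even if $T$ is displayed, in which case the user selects $T$. The posterior $b$ refers to this convention. The fact that $T$ was not displayed enters the posterior only at the end of the round.

A sweep keeps an interval $\mathcal I_i$ and a score $W_i$ for each block. Let $m_i=b(B_i)$ and $c_i=m_1+\dots+m_i$. Draw $\xi$ uniformly from $[-\frac12,\frac12]$, and let $h(v)=v+\xi v(1-v)$. Initially $\mathcal I_i=[h(c_{i-1}),h(c_i))$ and $W_i=m_i$. The following steps are repeated until $W=\sum_iW_i\ge Z$.

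- Assign each slot $j$ to the block whose interval contains $u_j$.
- Fill the slots of $B_i$ by independent draws from the equal mixture of $b(\cdot\mid B_i)$ and the uniform distribution on its strays. If there are no strays, use $b(\cdot\mid B_i)$. Replace repetitions by unused points of $B_i$, and permute the points uniformly among these slots.
- On response $R$, apply $F_R$ to all interval endpoints and multiply each $W_i$ by $\phi_i(R)$.

It remains to define $\phi_i$. Let $N_i$ be the number of slots in blocks of index at most $i$, for any $i\in\mathbb Z$. Let $\mathcal N_i$ be the set of slots of blocks $i-1,i,i+1$. Let $i^*=\max(i,i_0)$, where block $i_0$ has slot 1. Put

$$f_i(r)=\sum_{s\ge-2}2^{-s-3}\,\psi_{N_{i^*+s}}(r).$$

Block $i$ is *eligible* if $0<\pi(\mathcal N_i)\le k^{-\gamma}$ and $W_i\le k^{-\gamma}$. We set

$$\phi_i(r)=\begin{cases}\frac12f_i(r)+\frac12k^\gamma\,\mathbf 1[r\in\mathcal N_i]&\text{if $i$ is eligible,}\\ f_i(r)&\text{otherwise.}\end{cases}$$

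The idea is as follows. While the target's block is far from all blocks with slots, the user behaves as in Section 2.1 and supplies almost exactly $C$ bits per query. The deviations cost $o(\log k)$ bits in total, however long the sweep lasts. With constant probability, many query points later fall into the target's block while its interval is still short. Because $\theta>D$, the user then picks a nearby point. This supplies $\Omega(\log k)$ bits at once and pays for all the deviations.

**Theorem 2.** *For all $A$, $D\ge1$ and $\theta_0>D$ there is $k_0$ with the following property. Let $k\ge k_0$, let $\mathcal X$ be an $(A,D)$-space, and let $(T,\theta)$ have any known joint prior on $\mathcal X\times[\theta_0,k]$. Then the above algorithm makes in expectation at most $H(T)/C_k+k^2$ queries.*

The value of $k_0$ given by the proof is very large, but it does not depend on $n$ or on the aspect ratio of the data.

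### 2.3 The prior and the sharpness need not be known

Theorem 2 allows every joint prior, so a minimax argument removes the prior.

**Theorem 3.** *Let $\mathcal X$, $\theta_0$ and $k$ be as in Theorem 2, and let $a$ be a positive probability vector on $\mathcal X$. There is a randomized algorithm that, for every target $x$ and every $\theta\in[\theta_0,k]$, makes in expectation at most*

$$\frac{\log(1/a(x))}{C_k}+k^2+1$$

*queries.*

Uniform $a$ gives the upper bound in the abstract.

## 3 Proofs

### 3.1 Preliminaries

Since $\prod_{r\le j}w_r=j^{-j}$, for $1\le j\le k$ we have

$$\frac1j\sum_{r\le j}\log\psi_j(r)=C,\qquad\sum_r\pi_r\psi_j(r)=1.\tag{1}$$

The numbers $jw_j=(1-1/j)^{j-1}$ decrease from $1$ to $1/e$, with consecutive differences $O(j^{-2})$. Hence $Z=(\ln k)/e+O(1)$, and

$$\frac1{eZj}\le\pi_j\le\frac1{Zj},\qquad \frac1k\le\psi_j(r)\le eZ\quad(r\le j).\tag{2}$$

Using $u_j=\sum_{i<j}\pi_i-(j-1)\pi_j$, we also get

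$$u_{j+1}-u_j=\Theta\Big(\frac1{Zj}\Big)\quad(j<k),\qquad u_j=\frac{\ln j+O(1)}{\ln k}\quad(j\le k).\tag{3}$$

### 3.2 Proof of Theorem 1

Take $\mathcal X=\{\lambda,\lambda^2,\dots,\lambda^n\}$, and number the slots of each query in increasing order of their points. Suppose that $T$ is not displayed and exceeds exactly $j$ query points. As $\lambda\to\infty$, the response distribution tends to the uniform distribution on $\{1,\dots,\max(j,1)\}$. By (1), this limit has KL-divergence $C$ from $\pi$. There are finitely many queries and targets, so we can fix $\lambda$ such that all the divergences are at most $C+1/(8\log n)$.

Let $\bar q>1$ be the expected number of queries. We may assume $\bar q\le(\log n)/C<4\log n$. The outcome of a query is either "the target is in slot $r$" or "the target is absent and the response is $r$". Give these outcomes the reference probabilities $1/(k\bar q)$ and $(1-1/\bar q)\pi_r$.

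The information gained from a query is at most the expected divergence of its outcome distribution, given $T$ and the past, from the reference. The full transcript determines $T$. By the chain rule, conditioned on the algorithm's random seed,

$$\log n\le\log(k\bar q)+(\bar q-1)\Big(C+\frac1{8\log n}+\log\frac{\bar q}{\bar q-1}\Big).$$

The right side is at most $\bar qC+\log k+\log\log n+2+\frac12+\log e$, and the theorem follows. □

### 3.3 Proof of Theorem 2

Throughout, $k$ is sufficiently large. Asymptotic notation refers to $k\to\infty$ and is uniform in everything except $A,D,\theta_0$.

By construction,

$$|x'|\ge\Gamma^{s-1}|x|\qquad(x\in B_i,\ x'\in B_{i+s},\ s\ge2).\tag{4}$$

Let $\varepsilon=k^{-(1+\gamma)/\theta_0}/4$. Split each main shell into $O(\log k)$ rings of radius ratio at most 2, and apply the covering assumption to each ring. This partitions the shell into *cells*, where the cell of $x$ has diameter at most $\varepsilon|x|$. The number of cells in a block is

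$$O(\varepsilon^{-D}\log k)\le k^{1-19\gamma}.\tag{5}$$

Let $L$ be the index of the target's block. We first show that the opening query either is very informative or leads to a good center.

**Lemma 1.** *Suppose that $a(x)<k^{-2}$ for all $x$. If the expected information gain $I_1$ of the opening query is below $(\gamma/10)\log k$, then $\Pr(m_L\le k^{-8\gamma})\ge1/3$.*

*Proof.* Let $r(x)>0$ be the least radius of a closed ball around $x$ with $a$-mass at least $k^{\gamma-1}$. With probability $1-o(1)$, some query point is within $r(T)$ of $T$. In that case the selected point $q$ satisfies $d(T,q)\le k^{(1+\gamma)/\theta_0}r(T)$, except with probability $k^{-\gamma}$.

Given the query and the response, $T$ and $o$ are independent with law $b$. So with probability at least $1/2$ we have $d(o,q)\le d(T,q)$, and hence $|T|\le2d(T,q)$. Altogether $\varepsilon|T|<r(T)$ with probability at least $1/2-o(1)$.

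The variable $\log(b(T)/a(T))$ has mean $I_1$, and its negative part has mean at most $(\log e)/e<1$. By Markov's inequality, $\Pr(b(T)>k^\gamma a(T))\le1/10+o(1)$.

Call $x$ *thin* if $b(x)\le k^\gamma a(x)$ and $x$ either is a stray or lies in a cell of $a$-mass below $k^{\gamma-1}$. We have shown that $T$ is thin with probability at least $2/5-o(1)$. By (5), the thin points of one block have $b$-mass at most $k^\gamma(2/k+k^{-18\gamma})\le3k^{-17\gamma}$. At most $k^{8\gamma}$ blocks have $m_i>k^{-8\gamma}$. So $T$ is a thin point of such a block with probability at most $3k^{-9\gamma}$. □

In Lemmas 2–6 we fix everything observed before the sweep, so that $T$ has law $b$. A superscript $t$ denotes the state after $t$ responses. Let $\tau$ be the length of the sweep. For the analysis, we let the updates continue after $\tau$.

By (1), $\sum_r\pi_r\phi_i(r)\le1$. Since $f_i\le eZ$ and each slot lies in at most three of the sets $\mathcal N_i$,

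$$W^t\le eZ^2+2\qquad(t\le\tau).\tag{6}$$

The *gap* $\nu$ is the least value of $|L^*-i|$ over blocks $i$ that have a slot. If the response $R$ belongs to block $Y$, put $S=\max(-2,Y-L^*)$. Then $R\le N_{L^*+S}$.

**Lemma 2.** *Given $T$, $\theta$ and the past, and averaging over the query points and the response:*

*(a) $\Pr(S=s)\le3k\Gamma^{1-s}$ for $s\ge2$.*

*(b) Given $S=-2$, each $r\le N_{L^*-2}$ has probability $\big(1+O(k\Gamma^{1-\max(\nu,2)})\big)/N_{L^*-2}$.*

*(c) $f_L(R)\ge2^{-\Delta}\psi_{N_{L^*+S}}(R)$ for a variable $\Delta\ge0$ with $\mathrm E\Delta=O(2^{-\nu})$.*

*(d) $\mathrm E\log f_L(R)\ge C-O(2^{-\nu})$.*

*Proof.* (a) Let $\rho=\max_{x\in B_{L^*}}|x|$. Then $d(T,q_1)\le2\rho$. By (4), points of $B_{L^*+s}$ are at distance at least $(\Gamma^{s-1}-1)\rho$ from $T$. Now use $\theta\ge1$.

(b) If $S=-2$ is possible, then $L^*=L$. By (4), the points in slots $r\le N_{L-2}$ are at distance $(1\pm\Gamma^{1-\max(\nu,2)})|T|$ from $T$. Now use $\theta\le k$.

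(c) If $\nu\ge2$, then $N_{L^*+s}$ is constant for $-2\le s<\nu$, and either $S=-2$ or $S\ge\nu$. When $\nu\ge2$ and $S=-2$, take $\Delta=-\log(1-2^{-\nu-2})$. In all other cases take $\Delta=S+3$. Part (a) bounds the mean.

(d) Given $S=s\ge-1$, the random permutation makes $R$ uniform on a final segment of $\{1,\dots,N\}$, where $N=N_{L^*+s}$. Since $\psi_N$ increases on $\{1,\dots,N\}$, the conditional mean of $\log\psi_N(R)$ is at least $C$ by (1). Given $S=-2$, it is $C-O(2^{-\nu})$ by (b), (1) and (2). Combine this with (c). □

**The ideal run.** Given $(T,\theta)$, draw $V$ uniformly from $[c_{L-1},c_L)$. Then $V$ is uniform on $[0,1)$ and independent of $\xi$. Let $U_0=h(V)$, let $\tilde R_t$ be uniform on $\{1,\dots,J(U_t)\}$, and let $U_{t+1}=F_{\tilde R_t}(U_t)$. The *ideal run* is the sweep driven by the responses $\tilde R_t$. In this run $U_t\in\mathcal I_L^t$ for all $t$.

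We couple $R_t$ and $\tilde R_t$ maximally until they first disagree, and independently afterwards. The real query points are drawn from their conditional law given $R_t$. From now on, "the past" includes $T,\theta,V,\xi$ and both runs.

We use one standard property of posterior matching. If $U_0$ were uniform, then $(U_0,\tilde R_0)$ would have density $\pi_rF_r'(u)$. So $\tilde R_0$ would have law $\pi$, and $U_1$ would be uniform and independent of it. By induction:

> (P) If $U_0$ is uniform, then $\tilde R_0,\dots,\tilde R_{t-1}$ are i.i.d. with law $\pi$, and $U_t$ is uniform and independent of them.

Put

$$y=V(1-V),\qquad \bar m=\sum_i2^{-|i-L|}m_i,\qquad\kappa_t=\prod_{s<t}\psi_{J(U_s)}(\tilde R_s).$$

Then $\mathrm E[\bar m/m_L]\le3$ and $\mathrm E\log(1/y)=O(1)$. Given $(T,\theta,V)$, the point $U_0$ has density at most $1/y$ and satisfies $1-U_0\ge y/2$.

Let $G(u)=\int_u^1dv/J(v)$ and $g(u)=(1-u)/(J(u)G(u))$. Since $J$ is nondecreasing, $g\ge1$, with equality where $J=k$. Since $\pi_{J(u)+1}\le G(u)\le\pi_{J(u)}$, (2) gives $g\le2eZ$.

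For $u\ge u_r$ we have $1-F_r(u)=G(u)/\pi_r$. Therefore the *level*

$$\ell_t:=\bar m\,\kappa_t\,\frac{1-U_0}{1-U_t}=\bar m\prod_{s<t}g(U_s)$$

satisfies

$$\ell_t\le\ell_{t+1}\le2eZ\,\ell_t,\qquad(1-U_t)\ell_t\le\bar m\kappa_t\le2\ell_t/y.\tag{7}$$

**Lemma 3.** *For every Borel set $B\subset[0,1]$ and $z>0$, given $(T,\theta,V)$, the expected number of times $t$ with $U_t\in B$ and $z\le\ell_t<2z$ is $O(|B|/y^2)$.*

*Proof.* Keep $\bar m$ and $y$ fixed. At the cost of a factor $1/y$, we may take $U_0$ uniform and count only on the event $1-U_0\ge y/2$.

By (P), $(U_t,\dots,U_0)$ then has the law of $(V_0,\dots,V_t)$, where $V_0$ is uniform and $V_s=F_{r_s}^{-1}(V_{s-1})$ with independent $r_s\sim\pi$. So it suffices to show, for each starting point $V_0\in[0,1)$, that the expected number of $t$ with

$$1-V_t\ge y/2,\qquad z\le\bar m\prod_{s=1}^tg(V_s)<2z\tag{8}$$

is $O(1/y)$.

Each step has $r_s\le\sqrt k$ with probability at least $1/3$. Consider such a step. If $J(V_s)\le k^{3/4}$, then $V_s\le4/5$ by (3), so $g(V_s)\ge Z/5\ge2$. Otherwise

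$$1-V_s\ge J(V_s)G(V_s)=J(V_s)\pi_{r_s}(1-V_{s-1})\ge9(1-V_{s-1}).$$

Let $M=\lfloor\log_9(2/y)\rfloor+1$. After a time satisfying (8), the second alternative cannot occur $M$ times in a row. So with probability at least $3^{-M}$ the product doubles within $M$ steps, after which (8) never holds again. The expected count is at most $M3^M=O(1/y)$. □

In particular, $\ell_t\to\infty$ almost surely. Let $\eta=(y/k)^8$. Call $t$ *calm* if, for all $t'\le t$, we have $\ell_{t'}\le\eta$ and $U_{t'}$ is at distance more than $\sqrt{\ell_{t'}}$ from each of $u_1,\dots,u_{k+1}$. Write $K_s^t=\bigcup_{|i-L|\le s}\mathcal I_i^t$ in the ideal run. Since $h'\le3/2$, we have $|K_s^0|\le\frac32 2^s\bar m$.

**Lemma 4.** *At a calm time $t$ of the ideal run, $\nu_t\ge2$ and $N_{L-2}=N_{L+1}=J(U_t)$. If the runs have agreed so far, they disagree at step $t$ with conditional probability $O(2^{-\nu_t})$. Moreover, given $(T,\theta,V)$ and for $z\le\eta$,*

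$$\mathrm E\sum_{t\text{ calm},\ \ell_t\le z}2^{-\nu_t}=O\Big(\frac{\sqrt z}{y^3}\Big),\qquad\Pr(\text{some $t$ with $\ell_t\le z$ is not calm})=O\Big(\frac{k\sqrt z}{y^2}\Big).\tag{9}$$

*Proof.* Let $t$ be calm, and let $s\ge1$ be the largest integer with $3\cdot2^s\sqrt{\ell_t}\le y$. We show by induction on $t'\le t$ that $K_s^{t'}$ contains no $u_j$. By the induction hypothesis, all earlier updates were affine on this window. So by (7),

$$|K_s^{t'}|\le\tfrac32 2^s\bar m\kappa_{t'}\le3\cdot2^s\ell_{t'}/y\le\sqrt{\ell_{t'}}.$$

The window contains $U_{t'}$, which completes the induction.

It follows that $L^*=L$, that $N_{L-2}=N_{L+1}=J(U_t)$, and that $\nu_t>s$. Thus $2^{-\nu_t}\le3\sqrt{\ell_t}/y$. Lemma 2(a,b) bounds the probability of disagreement. Both estimates in (9) follow by summing Lemma 3 over dyadic ranges of the level. □

**Lemma 5.** *In the real run, $\mathrm E\tau<\infty$ and $\mathrm E\sum_{t<\tau}2^{-\nu_t}=O((\log k)/C)$.*

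*Proof.* Let $X_t=\log W_L^t$. By Lemma 2(d), every increment of $X_t$ has conditional mean at least $C-O(1)\ge C/2$. On a fixed data set the increments are bounded. Together with (6), this gives $\mathrm E\tau<\infty$.

Let $\sigma$ be the first time that is not calm or is preceded by a disagreement. It is a finite stopping time. By (9), the times $t<\sigma$ contribute $O(1)$ to the sum. For the later times, optional stopping and (6) give

$$\tfrac C2\,\mathrm E(\tau-\sigma)^+\le\log(eZ^2+2)+\mathrm E(-X_\sigma)^+.$$

It remains to show $\mathrm E(-X_\sigma)^+=O(\log k)$.

By Lemma 4, $\Pr(\ell_\sigma\le z\mid T,\theta,V)=O(k\sqrt z/y^3)$ for $z\le\eta$. Hence

$$\mathrm E(-\log\ell_\sigma)^+\le\mathrm E\log(1/\eta)+O(1)=O(\log k).$$

If $\sigma=0$, then $W_L^\sigma=(m_L/\bar m)\ell_\sigma$. Suppose $\sigma\ge1$. Block $L$ is not eligible before $\sigma$, and the responses agree at all steps before $\sigma-1$. Lemma 2(c), with (2) for the last step, gives

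$$W_L^\sigma\ge\frac{m_L\kappa_{\sigma-1}}k\,2^{-\sum_{t<\sigma}\Delta_t}\ge\frac{m_L}{k\bar m}\Big(\frac{\ell_\sigma}{2eZ}\Big)^{3/2}2^{-\sum_{t<\sigma}\Delta_t}.$$

The second inequality uses (7) and $1-U_{\sigma-1}\ge\sqrt{\ell_{\sigma-1}}$. Finally, $\mathrm E\log(\bar m/m_L)\le\log3$, and $\mathrm E\sum_{t<\sigma}\Delta_t=O(1)$ by (9). □

A *bonus* occurs at a step $t<\tau$ if block $L$ is eligible and $R_t\in\mathcal N_L$. Let $p_{\rm bon}$ be the probability that the sweep contains a bonus, and $p_{\rm hit}$ the probability that it displays $T$.

**Lemma 6.** $\ p_{\rm bon}+4k\,p_{\rm hit}\ge\frac\gamma7\big(\Pr(m_L\le k^{-8\gamma})-\frac1{10}\big)-o(1)$.

*Proof.* Call $(T,\theta,V)$ *favorable* if $m_L\le k^{-8\gamma}$, $\bar m\le k^\gamma m_L$, $V\in[\frac1{20},\frac{19}{20}]$, and $T$ is a stray or lies in a cell of $b$-mass at least $k^{18\gamma-1}m_L$. By Markov's inequality and (5), this has probability at least $\Pr(m_L\le k^{-8\gamma})-\frac1{10}-4k^{-\gamma}$. In Steps 1–3 we condition on a favorable triple, so $y\ge1/25$.

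Put $\delta=k^{-5\gamma}$, $\delta'=(2eZ)^2\delta$ and $\beta=(\ln k)^{-1/2}$. Let $t^*-1$ be the first time at which $\ell_t\ge\delta$. Since $\ell_0=\bar m<\delta$, both $\ell_{t^*-1}$ and $\ell_{t^*}$ lie in $[\delta,\delta']$.

*Step 1: control of the ideal run.* At any time, write $N=N_{L-2}$ and $N'=N_{L+1}$. Call $t\le t^*$ *regular* if:

1. every $t'\le t$ with $\ell_{t'}\le\eta$ is calm, and at most $\log^2k$ times $t'\le t$ have $\ell_{t'}>\eta$;
2. $|U_{t'}-u_j|>k^\gamma\ell_{t'}$ for all $t'\le t$ and $j\le k^{2\gamma}$;
3. $\beta\le U_{t'}\le1-\beta$ for all $t'\le t$ with $\ell_{t'}\ge\delta$;
4. $\tilde R_{t'}\le N$ at every step $t'<t$.

We claim that at a regular time $t$,

$$|K_1^t|\le300\,\ell_t,\qquad|\mathcal I_L^t|\ge m_L\kappa_t/4,\qquad W_L^t\le2m_L\kappa_t,\tag{10}$$

$$N\ge1,\qquad N'/N=1+O(k^{-2\gamma}).\tag{11}$$

Suppose that (11) holds at all earlier times. At each earlier step, $N\le J\le N'$ on $K_1$. By condition 4, the slope of the update on $K_1$ is therefore within a factor $N'/N$ of $\psi_{J(U)}(\tilde R)$. Likewise

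$$\phi_L(\tilde R)\le\psi_N(\tilde R)\le(N'/N)\,\psi_{J(U)}(\tilde R).$$

At calm times $N'=N$, so by condition 1 the product of all the factors $N'/N$ is at most 2. With (7) and $h'\ge1/2$, this proves (10).

By (10) and condition 2, $K_1^t$ contains no $u_j$ with $j\le k^{2\gamma}$. In particular $N\ge1$. If $N'>N$, then $N+1>k^{2\gamma}$, and (3) gives

$$\sum_{N<j<N'}\frac1j=O(Z|K_1^t|)=O(k^{-4\gamma}).$$

This proves (11).

At a regular time we thus have $\pi(\mathcal N_L)\le(N'-N)/N\le k^{-\gamma}$ and $W_L^t\le100\,\ell_t\le k^{-\gamma}$. So block $L$ is eligible whenever $\mathcal N_L$ is nonempty.

*Step 2: the position at time $t^*$.* By Lemmas 3 and 4 and Markov's inequality, conditions 1, 2 and 3 fail at $t^*$ with probabilities $O(1/\log k)$, $O(k^{3\gamma}\delta')$ and $O(\beta\log Z)$, respectively. A step taken at a regular time violates condition 4 with probability at most $1-N/N'$. These probabilities sum to $O(k^{-2\gamma}\log^2k)$. Hence $t^*$ is regular with probability $1-o(1)$.

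If $U_{t^*-1}\ge\beta$, then $j=J(U_{t^*-1})$ tends to infinity with $k$, by (3). So with conditional probability at least $\gamma/7$, the next ideal response $r$ is at most $\gamma j/6$. In that case

$$1-U_{t^*}\le\pi_j/\pi_r\le er/j\le\gamma/2.$$

Thus, with probability at least $\gamma/7-o(1)$, the time $t^*$ is regular and $1-\gamma/2\le U_{t^*}\le1-\beta$.

On this event, (7) and (10) give $k^{-7\gamma}\le|\mathcal I_L^{t^*}|\le k^{-4\gamma}$. By (3), $k^{1-\gamma}\le J<k$ on this interval, and consecutive points $u_j$ there are at most $k^{\gamma-1}$ apart. So block $L$ has at least $k^{1-8\gamma}-1$ slots.

*Step 3: comparison with the real run.* Consider a regular time up to which the runs agree. Call it a *mishap* if $R_t\ne\tilde R_t$ and $R_t\notin\mathcal N_L$. Under maximal coupling, its conditional probability is

$$\sum_{r\notin\mathcal N_L}\big(\Pr(R_t=r)-\Pr(\tilde R_t=r)\big)^+\le1-N/N'+O(k^{-2})=O(k^{-2\gamma}),$$

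by Lemma 2(a,b) and (11). We use this bound at the regular times that are not calm, of which there are at most $\log^2k$, and Lemma 4 at the calm times. The total probability of a mishap is $o(1)$.

*Step 4: the sweep rarely stops early.* Under i.i.d. responses of law $\pi$, the total score is a nonnegative supermartingale starting at 1. It reaches $Z$ with probability at most $1/Z$. Given $\xi$ alone, $U_0$ has density at most 2. By (P), the total score of the ideal run therefore reaches $Z$ with unconditional probability at most $2/Z=o(1)$.

*Step 5: conclusion.* Consider the event that the triple is favorable, the event of Step 2 holds, no mishap occurs before $t^*$, and the ideal total score stays below $Z$ through time $t^*$. It is determined by the past at time $t^*$, and its probability is at least the right side of the lemma.

If on this event the runs first disagree before $t^*$, then the real response at that step lies in $\mathcal N_L$, and it is a bonus by Step 1. Otherwise the real sweep is still running at $t^*$, and block $L$ is eligible and has at least $k^{1-8\gamma}-1$ slots.

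If $T$ is a stray, it is now displayed with probability at least $1/(4k)$. If not, each draw falls in its cell with probability at least $k^{18\gamma-1}/2$. So with probability $1-o(1)$ a point within $\varepsilon|T|$ of $T$ is displayed. By (4), all points in slots outside $\mathcal N_L$ are at distance at least $|T|/2$ from $T$. The user selects one of these with probability at most $k(2\varepsilon)^\theta\le k^{-\gamma}$. Hence a bonus occurs with probability $1-o(1)$. □

*Proof of Theorem 2.* Condition on the history before a round. Let $I$ be the round's expected information gain about $T$, let $\bar q$ be its expected number of queries, and let $p$ be the probability that it displays $T$. We claim that

$$I+Ck^2p\ge C\bar q.\tag{12}$$

This is immediate if some point has mass at least $k^{-2}$. Otherwise the round contains a sweep.

Block $L$ can be eligible only when $\nu\le1$, and $f_L\le eZ$. So at each step of the sweep,

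$$\log\phi_L(R)\ge\log f_L(R)-\mathbf 1[\nu\le1]+\mathbf 1[\text{bonus}]\,\tfrac\gamma2\log k.$$

Lemma 2(d), Lemma 5 and optional stopping give

$$\mathrm E\log\frac{W_L^\tau}{m_L}\ge C\,\mathrm E\tau-O\Big(\frac{\log k}C\Big)+\frac\gamma2\,p_{\rm bon}\log k.$$

The vector $(W_i^\tau/W^\tau)_i$ is a distribution computed from the transcript. By Gibbs' inequality, the conditional entropy of $L$ given the transcript is at most $\mathrm E\log(W^\tau/W_L^\tau)$. Since $L$ is a function of $T$, the sweep gains at least $\mathrm E\log(W_L^\tau/m_L)-\log(eZ^2+2)$ bits about $T$, by (6).

Now average over the opening query, its response and the center. Using $\bar q=1+\mathrm E\tau$ and $p\ge p_{\rm hit}$, we obtain

$$I+Ck^2p-C\bar q\ \ge\ I_1+\frac\gamma2\,(p_{\rm bon}+4k\,p_{\rm hit})\log k-O\Big(C+\frac{\log k}C\Big).$$

By Lemmas 1 and 6, either $I_1\ge(\gamma/10)\log k$ or $p_{\rm bon}+4kp_{\rm hit}\ge\gamma/30-o(1)$. The subtracted term is $o(\log k)$. This proves (12) for large $k$.

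Between rounds, define a potential equal to the posterior entropy of $T$ plus $Ck^2$ if $T$ has not been displayed, and equal to 0 otherwise. Conditioning on whether $T$ was displayed cannot increase the expected entropy. So by (12), each round lowers the expected potential by at least $C\bar q$. The potential is nonnegative and starts at $H(T)+Ck^2$. Summing over the rounds proves the theorem. □

### 3.4 Proof of Theorem 3

Let $\mathcal A$ be the finite set of deterministic algorithms that act arbitrarily for $M$ queries and then display all points in a fixed order. Take $M\ge n((\log n)/C+k^2)$.

For any prior on $(T,\theta)$, truncating the algorithm of Theorem 2 in this way gives a mixture of members of $\mathcal A$. By Markov's inequality, truncation adds at most 1 to its expected cost. Also $H(T)\le\mathrm E\log(1/a(T))$.

Consider the game in which one player picks an algorithm in $\mathcal A$ and the other picks $(x,\theta)\in\mathcal X\times[\theta_0,k]$. The payoff is the expected number of queries minus $\log(1/a(x))/C$. Against every mixed strategy of the second player, the first can keep the payoff at most $k^2+1$. The set $\mathcal A$ is finite, and the payoff is continuous on the compact set $\mathcal X\times[\theta_0,k]$. By the minimax theorem, a single mixture over $\mathcal A$ achieves this bound for all $(x,\theta)$. □

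## 4 Open problems

- Is Theorem 1 tight on the line for small $k$ when the user is sharp enough? In particular, is the worst-case rate for $k=2$ exactly $\log(5/4)$ for all large $\theta$?
- Can the $\log\log n$ term be removed from Theorem 1? In the regime of Theorem 2, this would determine the query complexity up to an additive term independent of $n$.
- Theorem 3 is an existence statement. Does an explicit and computationally efficient algorithm achieve the same guarantee?
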